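# Sharp degree bounds for flat approximation of the exponential by products of Taylor and Chebyshev truncations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the product construction of flat approximations of the exponential can be improved. Bakshi et al. [arXiv:2310.02243] multiply Taylor truncations, and Wodecki and Marecek [arXiv:2402.05552] multiply Chebyshev truncations. Both use a degree exponential in $1/\eta$, where $\eta$ is the flatness parameter. We show that, for accuracy $\epsilon$ on $[-K,K]$, the least degree of such a product is $\Theta(K\eta^{-\gamma})$ whenever $K\ge\max\{\ln(1/\epsilon),C\ln^3(e/\eta)\}$. For Taylor truncations, $\gamma=3.591\ldots$ solves $\gamma(\ln\gamma-1)=1$. For Chebyshev truncations on symmetric intervals, each accurate by itself, $\gamma=3.21\ldots$. The number of factors, their orders and their positive weights, which sum to one, are arbitrary. In this range, Chebyshev products therefore beat Taylor products by a power of $1/\eta$, but neither can match the construction of Narayanan [arXiv:2407.04540].

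## 1 Introduction

Polynomial approximations of the exponential play a central role in learning a local Hamiltonian from its Gibbs state. Anshu et al. [1] bounded the number of copies needed, and Haah et al. [2] gave an efficient algorithm at high temperature. Bakshi et al. [3] reached every constant temperature by means of a *flat* approximation. This is a polynomial that is $\epsilon$-close to $e^x$ on $[-K,K]$ and grows no faster than $e^{\eta|x|}$ on the negative axis. They split $e^x$ into $O(1/\eta)$ equal factors and truncated the Taylor series of each at a different order, obtaining degree $2^{O(1/\eta)}(K+\ln\frac1{\epsilon\eta})$.

Wodecki and Marecek [4] proposed Chebyshev truncations as a better choice of factors. Their degree is still exponential in $1/\eta$. Narayanan [5] gave an informal explanation of why the orders in such products should grow geometrically, and replaced the product by a composition. At inverse temperature $\beta$, with $\eta=1/\beta$ and $K=\beta\ln(1/\epsilon)$, his degree is $O(\beta^2\ln(1/\epsilon))$. Lower bounds are known for approximating the exponential on an interval [7], also under a boundedness constraint [8], but we know of none for flat products. It has thus remained unclear whether products need exponential degree, and whether the choice of series affects more than constants.

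In this paper, we answer both questions. For a suitable truncation $f$ and a normalizing constant $Z$, the product
$$\prod_{j=1}^{J}f\big(j^{-p}x/Z\big)$$
is flat and has degree $O\big((K+\ln\frac1{\epsilon\eta})\,\eta^{-\gamma}\big)$. The exponent is $\gamma_{\rm T}=3.591\ldots$ for the Taylor series and $\gamma_{\rm C}=3.21\ldots$ for the Chebyshev series.

We then prove a lower bound $\Omega(K\eta^{-\gamma})$ with the same exponents, for $K\ge C\ln^3(e/\eta)$. It holds for all Taylor products with positive weights summing to one. It also holds for all such Chebyshev products whose factors are individually accurate, as they are in [4]. For the parameters of [5] and large $\beta$, the best products have degree $\Theta(\beta^{4.59\ldots}\ln\frac1\epsilon)$ and $\Theta(\beta^{4.21\ldots}\ln\frac1\epsilon)$, respectively. Our results concern the polynomials only, and we claim no new learning algorithm.

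Several ingredients are classical. The growth of Taylor truncations goes back to Szegő [9], and Bessel estimates similar to ours appear in [7]. Unequal steps are used to stabilize explicit Runge–Kutta methods [10]. Integrating $\ln|P|$ against a power of $x$ is a standard device in minimum modulus theorems [11]. Theorem 3 uses the idea of Nevanlinna's lemma on the logarithmic derivative.

## 2 Flat Approximations of the Exponential by Products

We use the notion of flatness from [3, 4].

**Definition 1.** Let $\epsilon,\eta\in(0,1)$ and $K\ge1$. A polynomial $P$ is *$(\epsilon,\eta,K)$-flat* if

- $|P(x)-e^x|\le\epsilon$ for $|x|\le K$,
- $|P(x)|\le\max(1,e^x)\,e^{\eta|x|}$ for all real $x$.

Let $T_n$ and $U_n$ be the Chebyshev polynomials of the first and second kind, and let $I_n$ be the modified Bessel functions. For $t>0$, put $\tau_0=I_0(t)$ and $\tau_n(y)=2I_n(t)T_n(y/t)$ for $n\geq 1$. For $t=0$, put $\tau_n(y)=y^n/n!$. In both cases $e^y=\sum_n\tau_n(y)$ on $\mathbb R$. The polynomial
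$$f_{N,t}(y)=\sum_{n=0}^N\tau_n(y)$$
is the Chebyshev truncation on $[-t,t]$, or the Taylor truncation if $t=0$.

**Definition 2.** A *Chebyshev product* is a polynomial
$$P(x)=\prod_{i=1}^k f_{N_i,t_i}(w_ix),\qquad N_i\ge1,\quad t_i\ge0,\quad w_i>0,\quad \sum_i w_i=1 .$$
Its degree is $\sum_iN_i$. It is a *Taylor product* if all $t_i=0$. It is *$K$-admissible* if, for every $i$,
$$|f_{N_i,t_i}(y)-e^y|\le e^{-K}\qquad\text{for }|y|\le\max(t_i,w_iK).$$

The construction of [4] has $w_i=1/k$, $t_i=K$ and $N_i=2^il$. There, $l$ is chosen so that each factor has error at most $\epsilon e^{-K}/k$, which makes the product admissible.

Throughout, $c$ and $C$ denote positive constants whose values may change from line to line. They are absolute, except in Section 2.3, where they may depend on a fixed parameter $\theta$.

### 2.1 Growth Properties of Chebyshev Series and Bessel Functions

Fix $N\ge1$ and $t\ge0$, and write $f=f_{N,t}$ and $I_n=I_n(t)$. For $t>0$, we use the standard facts [12]
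$$0<I_{n+1}<I_n,\qquad I_{n-1}-I_{n+1}=\frac{2n}{t}I_n. \tag{1}$$
We also write $I_n=(t/2)^nB_n$, where
$$B_n=\sum_{m\ge0}\frac{(t/2)^{2m}}{m!\,(n+m)!},\qquad \frac1{n!}\le B_n\le\frac{I_0}{n!}.$$
With $\bar y=\max(|y|,t)$, define
$$S=\sqrt{N^2+t^2},\quad \mu=\frac{N+S}2,\quad r(y)=\frac{\bar y+\sqrt{\bar y^2-t^2}}2,\quad H(y)=S+N\ln\frac{r(y)}\mu .$$
The function $H$ is even, constant on $[0,t]$, and increasing beyond $t$. The identity $2T_n(\frac{z+z^{-1}}2)=z^n+z^{-n}$ gives
$$|\tau_n(y)|\le2B_nr(y)^n\quad(y\in\mathbb R),\qquad \tau_n(y)\ge B_nr(y)^n\quad(y\ge t). \tag{2}$$
Both inequalities also hold for $t=0$.

**Theorem 1.** We have $B_Nr(y)^N\le e^{H(y)}$. If $t\le4N$, then also $B_Nr(y)^N\ge ce^{H(y)}/N$. Furthermore,
$$|f(y)-e^y|\le2e^{H(y)}\quad(|y|\le S),\qquad |f(y)|\le2e^{H(y)}\quad(|y|\ge S). \tag{3}$$

*Proof.* Take independent Poisson variables with means $\mu$ and $\mu-N$. These means have sum $S$ and product $t^2/4$. Hence the difference of the variables equals $n\ge0$ with probability $a_n=e^{-S}B_n\mu^n$. In particular, $\sum_{n\ge 0} a_n\le1$ and $B_Nr^N=a_Ne^H$.

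A Poisson variable with mean $\nu$ takes its most likely value $\lfloor\nu\rfloor$ with probability at least $c/\sqrt{1+\nu}$. For our two variables these values differ by $N$. Thus $a_N\ge c/N$ when $t\le4N$.

Finally, (2) gives $|\tau_n(y)|\le2e^Sa_n(r(y)/\mu)^n$, and $r(S)=\mu$. Summing over $n>N$ if $|y|\le S$, and over $n\le N$ if $|y|\ge S$, proves (3). ∎

Wodecki and Ma [6] used the difference $f-f'$ to study the sign of the truncation error for $t=1$. We need it for all $t$.

**Theorem 2.** Let $G=f-f'$. Then $G(y)=y^N/N!$ if $t=0$, and otherwise
$$G(y)=I_NU_N(y/t)+I_{N+1}U_{N-1}(y/t). \tag{4}$$
In both cases, $|G(y)|\le(2N+1)e^{H(y)}$.

*Proof.* The case $t=0$ is immediate from Theorem 1. For $t>0$, use $2T_n=U_n-U_{n-2}$ with $U_{-1}=0$, together with $T_n'=nU_{n-1}$ and (1). This gives
$$f=\sum_{n=0}^NI_nU_n-\sum_{n=0}^{N-2}I_{n+2}U_n,\qquad f'=\sum_{n=0}^{N-1}(I_n-I_{n+2})U_n ,$$
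and subtraction yields (4). The bound follows from $|U_n(y/t)|\le(n+1)(2r(y)/t)^n$, (1) and Theorem 1. ∎

Since $f$ may vanish on the negative axis, (3) has no pointwise converse. It does have a converse on average.

**Theorem 3.** Let $N\ge2$, $t\le4N$, $Y\ge1$ and $\frac12\le b\le1$. Then
$$\int_Y^\infty\frac{\ln|f(-y)|}{y^{b+1}}\,dy\ \ge\ \int_Y^\infty\frac{H(y)}{y^{b+1}}\,dy-CY^{-b}\ln N .$$

*Proof.* Let $\mathbb E$ denote the mean with respect to the probability density $bY^by^{-b-1}$ on $[Y,\infty)$. This density is at most $1$. For any $F\ge0$, Jensen's inequality gives
$$\mathbb E\ln(1+F)\le2\ln\big(1+\mathbb E F^{1/2}\big). \tag{5}$$

We first compare $f$ with $G$, using $|G|\le|f|\,(1+|f'/f|)$. Summing over the $N$ complex zeros $\zeta$ of $f$,
$$\mathbb E\left|\frac{f'(-y)}{f(-y)}\right|^{1/2}\le\sum_\zeta\mathbb E|y+\zeta|^{-1/2}\le N\Big(1+\int_{-1}^1|s|^{-1/2}ds\Big)=5N.$$
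By (5), $\mathbb E\ln|f(-y)|\ge\mathbb E\ln|G(-y)|-C\ln N$.

Next, write $|G(-y)|=B_Nr(y)^NV(y)$. If $t=0$, then $V=1$. If $y=t\cosh s>t>0$, then (1) and (4) give
$$|G(-y)|\ge I_N\,(U_N-U_{N-1})(\cosh s)=I_N\frac{\cosh((N+\frac12)s)}{\cosh(s/2)}\ge\tfrac12I_Ne^{Ns},$$
so $V(y)\ge\frac12$.

If $-y=t\cos\varphi$ with $0<\varphi<\pi$, put $q=I_{N+1}/I_N<1$. Then
$$V(y)=\frac{\big|\operatorname{Im}\big(e^{iN\varphi}(e^{i\varphi}+q)\big)\big|}{\sin\varphi}\ge|\sin\chi(\varphi)|,\qquad \chi(\varphi)=N\varphi+\arg(e^{i\varphi}+q),$$
because $|e^{i\varphi}+q|\ge\sin\varphi$. As $q<1$, the argument increases from $0$ to $\pi$, so $\chi'\ge N$. Therefore
$$\int_0^tV^{-1/2}dy\le\frac tN\int_0^{(N+1)\pi}|\sin\chi|^{-1/2}d\chi\le CN .$$
It follows that $\mathbb EV^{-1/2}\le CN$, and (5) gives $\mathbb E\ln V\ge-C\ln N$. The lower bound on $B_Nr^N$ in Theorem 1 completes the proof. ∎

### 2.2 The Critical Exponents

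Put $\theta=t/N$ and $\bar u=\max(u,\theta)$. For $u\geq 0$, the rescaled function
$$h_\theta(u)=\frac{H(uN)}N=\sqrt{1+\theta^2}+\ln\frac{\bar u+\sqrt{\bar u^2-\theta^2}}{1+\sqrt{1+\theta^2}}$$
does not depend on $N$. For $u>\theta$, its derivative is $(u^2-\theta^2)^{-1/2}$. On $[0,\theta]$, it equals $-\sigma(\theta)$, where
$$\sigma(\theta)=\operatorname{arsinh}(1/\theta)-\sqrt{1+\theta^2},\qquad\sigma'(\theta)=-\sqrt{1+\theta^2}/\theta .$$
The function $\sigma$ decreases from $+\infty$ and vanishes at $\theta_{\rm L}=0.6627\ldots$.

For $0\le\theta<\theta_{\rm L}$, let $u_0=u_0(\theta)$ be the unique positive solution of $h_\theta(u)=-u$. We have
$$1-\ln2+\ln\bar u\le h_\theta(u)\le\sqrt{1+\theta^2}+\ln\bar u .$$
Evaluating at $u=\frac12$, and at $u=\frac14$ when $\theta\le\frac14$, shows that
$$u_0<\tfrac12,\qquad\max(u_0,\theta)>\tfrac14. \tag{6}$$

**Definition 3.** For $0\le\theta<\theta_{\rm L}$ and $0<b<1$, let
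$$\psi_\theta(u)=\max(-u,h_\theta(u)),\qquad M_\theta(b)=\int_0^\infty\psi_\theta(u)\,u^{-b-1}du .$$

The function $\psi_\theta(u)$ describes the size of $N^{-1}\ln|f(-uN)|$. It is negative for small $u$ and positive for large $u$, so $M_\theta$ weighs the initial decay of a factor against its later growth. Integration by parts gives
$$b\,u_0^{b-1}M_\theta(b)=-\frac1{1-b}+\frac1{u_0}\int_{\max(u_0,\theta)}^\infty\Big(\frac{u_0}u\Big)^b\frac{du}{\sqrt{u^2-\theta^2}}. \tag{7}$$
As $b$ runs through $(0,1)$, the right side decreases from $+\infty$ to $-\infty$, with derivative at most $-1$. It therefore has a unique zero $b(\theta)$, and
$$b\,u_0^{b-1}M_\theta(b)\ \begin{cases}\ge b(\theta)-b&\text{if }b\le b(\theta),\\ \le b(\theta)-b&\text{if }b\ge b(\theta).\end{cases} \tag{8}$$

**Definition 4.** Set
$$\gamma(\theta)=\frac{b(\theta)}{1-b(\theta)},\qquad\gamma_{\rm T}=\gamma(0),\qquad\gamma_{\rm C}=\inf_{0\le\theta<\theta_{\rm L}}\gamma(\theta).$$

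**Theorem 4.** The exponent $\gamma_{\rm T}=3.591\ldots$ solves $\gamma(\ln\gamma-1)=1$. The infimum $\gamma_{\rm C}$ is attained at some $\theta_{\rm C}\approx0.49$, and $3.21<\gamma_{\rm C}<3.22$.

*Proof.* For $\theta=0$, we have $u_0+1+\ln u_0=0$, and the right side of (7) is $-1/(1-b)+1/(bu_0)$. Hence $\gamma_{\rm T}=1/u_0$, which gives the stated equation.

Now fix $b\ge\frac34$, and let $\gamma=b/(1-b)\ge3$. Let $\theta_0\in(0.44,0.45)$ solve $\sigma(\theta_0)=\theta_0$.

For $0<\theta<\theta_0$ we have $u_0>\theta$, and for $u\ge u_0$,
$$\partial_\theta h_\theta(u)=\frac1\theta\Big(\sqrt{1+\theta^2}-\frac u{\sqrt{u^2-\theta^2}}\Big)\le\frac\theta2(1-u^{-2}).$$
Since $\psi_\theta$ is continuous at $u_0$, differentiating $M_\theta$ produces no boundary term. Using $u_0^2<\frac14<b/(b+2)$, we get
$$\partial_\theta M_\theta(b)\le\frac\theta2u_0^{-b}\Big(\frac1b-\frac1{(b+2)u_0^2}\Big)<0 .$$
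By continuity, $M_\theta(b)$ is decreasing on $[0,\theta_0]$.

For $\theta_0\le\theta<\theta_{\rm L}$ we have $u_0=\sigma(\theta)$, and (7) becomes
$$b(1-b)\theta^bM_\theta(b)=\frac{1-b}2\operatorname{Beta}\Big(\frac b2,\frac12\Big)-\sigma(\theta)^{1-b}\theta^b. \tag{9}$$
The logarithmic derivative of $\sigma^{1-b}\theta^b$ has the sign of $\gamma-\sqrt{1+\theta^2}/\sigma(\theta)$. On this interval, the quotient increases from below $2.5$ to $+\infty$. So (9) is smallest at the unique point $\theta_b$ with $\gamma\sigma(\theta_b)=\sqrt{1+\theta_b^2}$.

Consequently, some $\theta$ satisfies $b(\theta)\le b$ if and only if (9) is nonpositive at $\theta_b$. Numerical evaluation of these explicit expressions gives the following values, to four decimal places.

| $\gamma$ | $\theta_b$ | $\frac{1-b}2\operatorname{Beta}(\frac b2,\frac12)$ | $\sigma(\theta_b)^{1-b}\theta_b^b$ |
|---|---|---|---|
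| 3.21 | 0.4905 | 0.4525 | 0.4518 |
| 3.22 | 0.4910 | 0.4511 | 0.4519 |

The criterion fails at $3.21$ and holds strictly at $3.22$. It is a closed condition on $b$, because $\theta_b$ is continuous in $b$. Hence the infimum is attained and lies strictly between these values. ∎

### 2.3 A Product Construction of Polynomial Degree

The analysis in [4] bounds the factors that are still accurate at $-x$ by $1$. In fact they are exponentially small, and we use them to cancel the growth of the other factors.

Fix $\theta\in[0,\theta_{\rm L})$, and write $\psi=\psi_\theta$ and $f=f_{N,\theta N}$. Put $u_1=u_0/2$, and define $\kappa>0$ by $u_1+h_\theta(u_1)=-2\kappa$.

**Theorem 5.** For all sufficiently large $N\equiv2\pmod4$, with $t=\theta N$:

1. $|f(y)-e^y|\le e^{-\kappa N}$ for $|y|\le\max(t,u_1N)$, and $|e^{-y}f(y)-1|\le e^{-\kappa N}$ for $|y|\le u_1N$;
2. $\ln|f(y)|\le(1+e^{-\kappa N})y$ for $y\ge0$;
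3. $\ln|f(-y)|\le N\psi(y/N)+e^{-\kappa N}y+\mathbf 1[y>u_1N]\ln3$ for $y\ge0$.

*Proof.* For $|y|\le\max(t,u_1N)$, we have $|y|\le S$ and $H(y)\le H(u_1N)=-(u_1+2\kappa)N$. So (3) gives the first statement.

Because $N\equiv2\pmod4$, we have $1-f(0)=2(I_{N+2}-I_{N+4}+\cdots)\ge0$. Thus $0<f(0)\le1$. On $[-u_1N,t]$, Theorem 2 gives
$$|(e^{-y}f(y))'|=e^{-y}|G(y)|\le(2N+1)e^{-2\kappa N}\le e^{-\kappa N}.$$
Hence $|f(y)|\le e^y(1+e^{-\kappa N}|y|)$ on this interval, which proves the other two statements there.

For $y\ge t$, all $\tau_n(y)$ are nonnegative, so $0<f(y)\le e^y$. For $y>u_1N$, (3) gives $|f(-y)|\le e^{-y}+2e^{H(y)}\le3e^{N\psi(y/N)}$. ∎

**Theorem 6.** Let $v=u_1/2$, $A=\ln3/(u_0v)$, $b=b(\theta)+A/N$ and $p=1/b$. If $N$ is sufficiently large, then for every $X>0$,
$$\sum_{j\ge1}\Big(\psi(Xj^{-p})+\frac{\ln3}N\mathbf 1[Xj^{-p}>v]\Big)\le0. \tag{10}$$

*Proof.* Take $N$ large enough that $b<1$. At most $(X/v)^b\le X^b/v$ of the indicators are nonzero. Let $u_+$ be the positive zero of $\psi$.

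If $X\le v$, every term is negative.

If $v<X\le u_+$, all values of $\psi$ in (10) are nonpositive. The first $j$ with $Xj^{-p}\le v$ contributes at most $-2^{-p}v$. The indicators contribute $O(1/N)$, so (10) holds for large $N$.

Now let $X>u_+$, and put $g(s)=\psi(Xs^{-p})$. This function is nonincreasing up to $s_0=(X/u_0)^b>1$, where it equals $-u_0$, and increasing afterwards. Compare $g(j)$ with $\int_{j-1}^jg$ for $2\le j\le s_0$, and with $\int_j^{j+1}g$ for $j>s_0$. Exactly one unit interval is omitted, so
$$\sum_{j\ge2}g(j)\le\int_1^\infty g+u_0 .$$
For $u\ge u_+$ we have $\psi'(u)\ge1/u$. Hence $g(s)\ge g(1)+p\ln(1/s)$ on $(0,1]$, and $g(1)\le\int_0^1g-p$. Since $u_0<p$, a substitution and (8) give
$$\sum_{j\ge1}g(j)\le\int_0^\infty g=bX^bM_\theta(b)\le-\frac{u_0A}NX^b=-\frac{\ln3}N\cdot\frac{X^b}v .$$
This cancels the contribution of the indicators. ∎

**Theorem 7.** Let $\epsilon,\eta\in(0,1)$ and $K\ge1$. For a sufficiently large constant $C_1$, let $N$ be the least integer with $N\equiv2\pmod 4$ and $N\ge C_1(K+\ln\frac1{\epsilon\eta})$. Take $p$ from Theorem 6, and set
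$$\gamma_N=\frac1{p-1},\qquad J=\big\lceil(4\gamma_N/\eta)^{\gamma_N}\big\rceil,\qquad Z=\sum_{j=1}^Jj^{-p},\qquad w_j=\frac{j^{-p}}Z .$$
Then
$$P(x)=\prod_{j=1}^Jf_{N,\theta N}(w_jx)$$
is $K$-admissible and $(\epsilon,\eta/2,K)$-flat. Its degree is at most $C\,(K+\ln\frac1{\epsilon\eta})\,\eta^{-\gamma(\theta)}$.

*Proof.* We have $\gamma_N=\gamma(\theta)+O(1/N)$ and $N\ge\ln(1/\eta)$. Hence $J\le C\eta^{-\gamma(\theta)}$, with $C$ independent of $C_1$. This bounds the degree $JN$. For large $C_1$, it also gives
$$u_1N\ge K,\qquad e^{-\kappa N}\le\min\Big(\frac\eta4,\frac{\epsilon e^{-K}}{2J}\Big).$$

By Theorem 5(1), $P$ is admissible, and for $|x|\le K$,
$$|e^{-x}P(x)-1|\le(1+e^{-\kappa N})^J-1\le\epsilon e^{-K}.$$
This is the required accuracy. Theorem 5(2) gives the growth bound on the positive axis.

For the negative axis, let $x>0$ and $X=x/(ZN)$. Apply Theorem 5(3) to each factor. By (10) and $\psi(u)\ge-u$, the first $J$ terms of (10) sum to at most $X\sum_{j>J}j^{-p}$. As $Z\ge1$,
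$$\ln|P(-x)|\le\frac{\eta x}4+NX\sum_{j>J}j^{-p}\le\frac{\eta x}4+\gamma_NJ^{-1/\gamma_N}x\le\frac{\eta x}2. \tag{11}$$
This proves flatness. ∎

### 2.4 The Lower Bound for Products

We now integrate $\ln|P(-x)|$ against $x^{-b-1}$, with $b$ just below the critical value. Each factor of non-negligible weight makes a positive contribution, so the cancellation used above is no longer available.

**Theorem 8.** There are constants $c,C_0>0$ with the following property. Let $\eta\in(0,1)$ and $K\ge C_0\ln^3(e/\eta)$. Let $P$ be a $K$-admissible Chebyshev product of degree $d$ with $|P(-x)|\le e^{\eta x}$ for all $x\ge0$. Then $d\ge cK\eta^{-\gamma_{\rm C}}$. If $P$ is a Taylor product, then $d\ge cK\eta^{-\gamma_{\rm T}}$.

*Proof.* Let $\gamma$ be the claimed exponent. Since $\gamma<4$, we may assume $d\le K\eta^{-4}$. Put
$$\lambda=\ln\frac e\eta,\qquad \ell=\ln\frac{32d^3}\eta,\qquad b=\frac\gamma{1+\gamma}-\frac1{10\lambda},\qquad X=\frac K{32}.$$
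Then $0.65<b<0.8$ and $\lambda\le\ell\le C(\lambda+\ln K)$. By the choice of $C_0$, we may therefore assume that $K/\ell^3$ exceeds any given constant.

Call a factor $f_{N,t}(wx)$ *light* if $w\le\eta/(8d^2)$, and *heavy* otherwise. There are at most $d$ factors, so the heavy weights sum to at least $\frac78$. Let $Q$ be the product of the heavy factors, and let
$$\mathcal I=\int_X^\infty\ln|Q(-x)|\,x^{-b-1}dx .$$

*Step 1: an upper bound on $\mathcal I$.* Let $f=f_{N,t}$ be any factor, and let $0\le y\le\frac12$. If $y\le t$, admissibility gives $|f(-y)-e^{-y}|\le e^{-K}$. If $y>t$, then $r(y)\le y$, and (2) bounds this error by $2I_0(\frac12)(e^y-1-y)\le y$. In either case,
$$f(-y)\ge1-2y-e^{-K}.$$

Put $x_1=d/\eta$. For $0\le x\le x_1$, each light factor has $wx\le1/(8d)$. The product of the light factors at $-x$ is thus at least $1-\frac14-de^{-K}\ge\frac12$. Hence
$$|Q(-x)|\le2e^{\eta x}\qquad(0\le x\le x_1).$$
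A polynomial of degree at most $d$ that is bounded by $1$ on $[0,x_1]$ is bounded by $T_d(2x/x_1-1)\le(4x/x_1)^d$ for $x\ge x_1$. This is the extremal property of Chebyshev polynomials [13]. So $|Q(-x)|\le2(4ex/x_1)^d$ for $x\ge x_1$. Integrating the two bounds gives
$$\mathcal I\le CX^{-b}+C\eta x_1^{1-b}+Cd\,x_1^{-b}\le CX^{-b}+Cd^{1-b}\eta^b. \tag{12}$$

*Step 2: the parameters of a heavy factor.* Fix a heavy factor $f(wx)$, where $f=f_{N,t}$ and $\theta=t/N$. At $y=\max(t,wK)$, all omitted terms of the series are nonnegative. Admissibility and (2) give
$$e^{-K}\ge\frac{(y/2)^{N+1}}{(N+1)!}\ge\Big(\frac{\max(t,wK)}{4N}\Big)^{N+1}.$$
Since $4N/(wK)\le e^\ell$, this implies
$$t\le4N,\qquad N\ge\frac{wK}4,\qquad N\ge\frac K{2\ell}. \tag{13}$$

We claim that $\theta<\theta_{\rm L}$ and that $y_0=Nu_0(\theta)$ is at least $\min(N/4,K/2)$. For $\theta\le\frac14$, this follows from (6). For $\theta>\frac14$, (1) gives $I_N\le17I_{N+1}$, and admissibility at $y=t$ gives $I_{N+1}\le e^{-K}$. By Theorem 1,
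$$e^{-N\sigma(\theta)}=e^{H(0)}\le CNI_N\le Cde^{-K}\le e^{-K/2}.$$
Thus $N\sigma(\theta)\ge K/2$, and in particular $\theta<\theta_{\rm L}$. Either $u_0>\theta>\frac14$ or $u_0=\sigma(\theta)$, so the claim follows.

Together with (13), the claim yields
$$y_0\ge\frac K{8\ell},\qquad Y:=wX\le\frac{y_0}2. \tag{14}$$

*Step 3: the contribution of a heavy factor.* Let $\Psi(y)=N\psi_\theta(y/N)=\max(-y,H(y))$. We compare $\ln|f(-y)|$ with $\Psi(y)$ on two ranges.

For $Y\le y\le y_0-2$, (3) gives $|f(-y)-e^{-y}|\le2e^{H(y_0)}=2e^{-y_0}$. Hence $\ln f(-y)\ge\Psi(y)-4e^{y-y_0}$. Splitting the integral at $y_0/2$ shows that
$$\int_Y^{y_0-2}4e^{y-y_0}y^{-b-1}dy\le Ce^{-y_0/2}Y^{-b}+Cy_0^{-b}.$$

On $[y_0-2,\infty)$, Theorem 3 allows us to replace $\ln|f(-y)|$ by $H(y)$ at a cost of $Cy_0^{-b}\ln N$. On this range, $H$ differs from $\Psi$ only on $[y_0-2,y_0]$, where
$$0\le\Psi-H\le2+H(y_0)-H(y_0-2)\le Cy_0 .$$
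Indeed, if $y_0\le t$, then $H$ is constant there. If $y_0>t$, then $N<4y_0$ by (6), and $r(y_0)/r(y_0-2)\le4$. Replacing $H$ by $\Psi$ therefore costs at most $Cy_0^{-b}$.

By the definition of $\gamma$, we have $b(\theta)-b\ge1/(10\lambda)$. In the Taylor case, this uses $\theta=0$. Since $\Psi(y)=-y$ on $[0,Y]$, (8) gives
$$\int_Y^\infty\frac{\Psi(y)}{y^{b+1}}dy=\frac{Y^{1-b}}{1-b}+N^{1-b}M_\theta(b)\ge Y^{1-b}+\frac{y_0^{1-b}}{10\lambda}.$$
Collecting these estimates, we obtain
$$\int_Y^\infty\frac{\ln|f(-y)|}{y^{b+1}}dy\ge Y^{1-b}+y_0^{-b}\Big(\frac{y_0}{10\lambda}-C\ln N\Big)-Ce^{-y_0/2}Y^{-b}.$$
The bracket is nonnegative, because $y_0/\lambda\ge K/(8\ell^2)$ by (14), $\ln N\le\ell$, and $K/\ell^3$ is large. The substitution $y=wx$ now gives
$$\int_X^\infty\frac{\ln|f(-wx)|}{x^{b+1}}dx\ge wX^{1-b}-Ce^{-K/(16\ell)}X^{-b}. \tag{15}$$

*Step 4: conclusion.* Sum (15) over the heavy factors. Since $de^{-K/(16\ell)}\le1$, we get
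$$\mathcal I\ge\tfrac78X^{1-b}-CX^{-b}.$$
As $X$ is large, comparison with (12) gives $X^{1-b}\le Cd^{1-b}\eta^b$, that is, $d\ge cK\eta^{-b/(1-b)}$. Finally, $b/(1-b)\ge\gamma-C/\lambda$ and $\eta^{C/\lambda}\ge e^{-C}$. ∎

We can now state the main result. Let $D_{\rm T}$ be the least degree of an $(\epsilon,\eta,K)$-flat Taylor product, with no admissibility requirement. Let $D_{\rm C}$ be the least degree of an $(\epsilon,\eta,K)$-flat, $K$-admissible Chebyshev product.

**Theorem 9.** Let $\epsilon,\eta\in(0,1)$ and $K\ge C\ln^3(e/\eta)$. For $*\in\{{\rm T},{\rm C}\}$,
$$cK\eta^{-\gamma_*}\le D_*\le C\Big(K+\ln\frac1\epsilon\Big)\eta^{-\gamma_*}.$$
If in addition $K\ge\ln(1/\epsilon)$, then $D_*=\Theta(K\eta^{-\gamma_*})$ and $D_{\rm T}/D_{\rm C}\ge c\eta^{-0.37}$.

*Proof.* The upper bounds follow from Theorem 7 with $\theta=0$ and $\theta=\theta_{\rm C}$. The lower bound on $D_{\rm C}$ is Theorem 8. For $D_{\rm T}$, it suffices to show that every flat Taylor product $P$ is $(K/e)$-admissible.

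Each number $e^{-w_iK}f_{N_i,0}(w_iK)$ lies in $(0,1]$. Their product is $e^{-K}P(K)\ge1-e^{-K}$, so each of them is at least $1-e^{-K}$. For a factor of order $N$ and weight $w$, the remainder $R(y)=\sum_{n>N}y^n/n!$ therefore satisfies
$$\Big(\frac{wK}{N+1}\Big)^{N+1}\le R(wK)\le e^{-(1-w)K}\le1.$$
Hence $N+1\ge wK$. For $|y|\le wK/e$, we conclude that $|R(y)|\le e^{-(N+1)}R(wK)\le e^{-K}$. ∎

Substituting the parameters used for Hamiltonian learning in [5] gives the following.

**Corollary 10.** Let $\epsilon\le1/e$, let $\beta$ exceed an absolute constant, and take $\eta=1/\beta$ and $K=\beta\ln(1/\epsilon)$. Then
$$D_{\rm T}=\Theta\big(\beta^{1+\gamma_{\rm T}}\ln(1/\epsilon)\big),\qquad D_{\rm C}=\Theta\big(\beta^{1+\gamma_{\rm C}}\ln(1/\epsilon)\big).$$

The hypothesis on $K$ in Theorem 9 cannot simply be dropped. To see this, take $J=\lceil1/\eta\rceil$ and consider $T_J(1+x/(mJ^2))^m$, a rescaled power of a classical stability polynomial [10]. It is a Taylor product with linear factors, all of weight at most $1/m$. It is bounded by $e^x$ for $x\ge0$ and by $e^{|x|/J}$ for $x\le0$. It is accurate on $[-K,K]$ once $m$ is large in terms of $K$ and $\epsilon$ alone. Thus $D_{\rm T}=O(1/\eta)$ when $K$ and $\epsilon$ are fixed.

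### 2.5 Boundedness and Bit Complexity of the Taylor Product

The applications in [3, 4] also require control of the coefficients. A polynomial of degree at most $d$ is *$(d,1)$-bounded* if its coefficient of $x^n$ has modulus at most $1/n!$ for every $n$.

**Theorem 11.** For all $\epsilon,\eta\in(0,1)$ and $K\ge1$, there is an $(\epsilon,\eta,K)$-flat Taylor product of degree $d\le C(K+\ln\frac1{\epsilon\eta})\eta^{-\gamma_{\rm T}}$ that is $(d,1)$-bounded and has rational coefficients of $O(d\ln d)$ bits each.

*Proof.* Take $\theta=0$ in Theorem 7, and let $L=\lceil8/(\eta w_J)\rceil$. Round each $w_j$ up or down to a multiple $\tilde w_j$ of $1/L$, keeping the sum equal to one. Then $|\tilde w_j-w_j|\le\eta w_j/8$.

The proofs of accuracy and of the bound on the positive axis are unchanged. On the negative axis, $\tilde w_jx>u_1N$ implies $w_jx>vN$, so (10) still covers the indicators. The function $\psi_0$ has Lipschitz constant $1/u_0<4$. Rounding therefore adds at most $\eta x/2$ to (11), and the new product is $(\epsilon,\eta,K)$-flat.

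Its coefficient of $x^n$ is
$$\sum_{\substack{n_1+\dots+n_J=n\\ 0\le n_j\le N}}\ \prod_j\frac{\tilde w_j^{\,n_j}}{n_j!}.$$
By the multinomial theorem, this lies in $[0,1/n!]$ and is an integer multiple of $1/(n!L^n)$. Since $d\ge J\ge1/\eta$, we have $L\le d^{O(1)}$, which gives the bit bound. ∎

## 3 Conclusions

The exponential degree in [3, 4] comes from the choice of weights and orders. With weights that follow a power law, a single truncation order gives a flat product of polynomial degree. In the range of Theorem 9 where $K\ge\ln(1/\epsilon)$, this is optimal up to a constant, both among Taylor products and among admissible Chebyshev products. The advantage of Chebyshev factors advocated in [4] is then a factor of order $\eta^{-(\gamma_{\rm T}-\gamma_{\rm C})}$, with $\gamma_{\rm T}-\gamma_{\rm C}\approx0.38$. At the learning parameters of [5], even the best admissible product has a degree larger than Narayanan's by a factor $\Omega(\beta^{2.21})$.

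Two questions remain open. One is how the optimal degree behaves when $K$ grows more slowly than $\ln^3(1/\eta)$. The other is whether inaccurate Chebyshev factors, whose errors cancel in the product, can achieve an exponent below $\gamma_{\rm C}$ for large $K$.
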